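# Differentially Private $\ell_1$-norm Linear Regression in General Norms: The Optimal Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private $\ell_1$-norm linear regression when the covariates have a bounded $\theta$-th moment, $\theta\in(1,2]$, in an arbitrary norm on $\mathbb R^d$, and the algorithm may return any predictor. We assume only that, without privacy, the problem can be learned online with regret $\tilde O(\sqrt m)$ in $m$ rounds. Up to logarithmic factors, we show that the worst-case excess risk over such problems is
$$\Big(\frac{d^{1/2}}{n\epsilon}\Big)^{\frac{\theta-1}{\theta}}\ \text{ under }\epsilon\text{-DP},\qquad \Big(\frac{d^{1/4}}{n\epsilon}\Big)^{\frac{\theta-1}{\theta}}\ \text{ under }(\epsilon,\delta)\text{-DP},$$
whenever these quantities are below one. Previous general bounds have $d$ and $d^{1/2}$ in these places. We also determine when the dimension can be removed altogether: $\epsilon$-DP regression over the dual unit ball of a Banach space is possible if and only if the space is uniformly curved in the sense of Pisier.

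## I. Introduction

In Differentially Private Stochastic Convex Optimization (DPSCO) [1], [2], an algorithm receives $n$ independent records and approximately minimizes a convex population risk over a set $\mathcal W\subseteq\mathbb R^d$. Without privacy, mirror descent often does this with a sample size that hardly depends on $d$. With privacy, the dimension returns. For $\ell_1$-norm linear regression with a bounded $\theta$-th moment, Wang and Xu [3] obtained excess risk $\tilde O((\frac d{n\epsilon})^{(\theta-1)/\theta})$ under $\epsilon$-DP. For heavy-tailed DPSCO with at least two moments, the right dimension factor is now known to be $d$ under $\epsilon$-DP [4] and $\sqrt d$ under $(\epsilon,\delta)$-DP [5].

These optimality results concern algorithms that must return a point of $\mathcal W$. In regression one only needs a good predictor, and in the Euclidean norm this freedom can remove the dimension. Two questions remain. How much does the dimension cost in a general geometry in which non-private learning is easy? In which geometries does it cost nothing? Our answers are as follows, where $\kappa$ is such that the non-private regret in $m$ rounds is $O(\sqrt{\kappa m})$.

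- Under $\epsilon$-DP, the factor $d$ in the rate of [3] can be replaced by $\sqrt{\kappa d}$, in every norm (Theorem 1). Under $(\epsilon,\delta)$-DP it can be replaced by $\kappa^{3/4}d^{1/4}$ (Theorem 2). To our knowledge, the second bound is the first to go below $\sqrt d$ in general norms, even for bounded covariates.
- Both exponents of $d$ are optimal (Theorem 3). We construct a problem with regret $\sqrt m\,\mathrm{polylog}(m)$, independently of $d$, on which both rates are tight up to logarithms for all $n$, $\epsilon\le1$ and $\theta\in(1,2]$.
- In a Banach space, the minimax $\epsilon$-DP excess risk converges to the limit at zero of Pisier's modulus of curvature (Theorem 4). Thus dimension-free rates exist exactly in uniformly curved spaces.

## II. Related Work

DPSCO with heavy tails was introduced in [6] and developed in [7], [3], [5], [4], all in the Euclidean norm. For Lipschitz losses in other norms, [8] and [9] obtain a privacy cost of order $\sqrt{\kappa d}/(n\epsilon)$ under $(\epsilon,\delta)$-DP, and [10] gives bounds in terms of Gaussian width. Dimension-free bounds for Euclidean linear prediction appear in [11]–[14]. They use the inner product structure of the norm.

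For binary classes, private and online learnability are equivalent [15]. The corresponding question for regression was studied in [16], [17], and the recent preprint [18] separates online from private learnability by a construction on random graphs. Our results determine how large the gap can be for linear regression in dimension $d$.

We use several known ideas. Algorithm 2 applies the exponential mechanism to a random finite class, as in [19]. That class combines a net, as in [3], with the sign sketch of [20]. The link between pure privacy and one-way communication is due to [21]; in communication, square-root savings appear in [22] and factorization norms in [23]. Algorithm 3 combines iterative localization [24] with the projection mechanism [25]. Its regularizer is built from martingales, following [26], [27]. The lower bound uses the score attack [28], sequential covers [29], and the coordinate-by-coordinate coupling of Marton and Talagrand [30].

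## III. Preliminaries

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0\le\delta\le1/2$. The letters $c,C$ denote positive absolute constants, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $\psi$ clips a real number to $[-1,1]$.

**Definition 1 (Differential Privacy [1]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

**Lemma 1 ([31], [32]).**

(a) Given a loss of sensitivity $\beta$ on a finite set $H$, the exponential mechanism is $\epsilon$-DP, and its expected loss exceeds the minimum by at most $2\beta(\log|H|+1)/\epsilon$.

(b) Let $\delta>0$. An adaptive sequence of $J$ Gaussian mechanisms is $(\epsilon,\delta)$-DP if, in each of them, the $\ell_2$-sensitivity divided by the noise standard deviation is at most $\epsilon/(2\sqrt{J\log(1/\delta)})$.

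**Definition 2 ($\ell_1$-norm regression).** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $\mathcal X$ and dual norm $\|\cdot\|_*$. Let $\mathcal W$ be a compact, convex, origin-symmetric subset of the dual unit ball. The dataset $D$ consists of $n$ independent samples $(x_i,y_i)$ from a distribution $\mathcal D$ with $\mathbb E|y|<\infty$. For a predictor $h:\mathbb R^d\to\mathbb R$, put
$$L_{\mathcal D}(h)=\mathbb E\big[|h(x)-y|-|y|\big],$$
and let $\hat L(h,D)$ be the corresponding sample average. We identify $w$ with $x\mapsto\langle w,x\rangle$, and let $w^*$ minimize $L_{\mathcal D}$ on $\mathcal W$. The *excess risk* of an algorithm with output $h$ is $\mathbb E L_{\mathcal D}(h)-L_{\mathcal D}(w^*)$.

**Definition 3 (Sequential Rademacher complexity [29]).** Let
$$R_m=\sup\ \mathbb E\max_{w\in\mathcal W}\sum_{i=1}^m\sigma_i\langle w,x_i\rangle,$$
where the supremum is over *predictable* $x_i\in\mathcal X$, that is, functions of $\sigma_1,\dots,\sigma_{i-1}$. Up to a constant factor, $R_m$ is the minimax regret of non-private online regression.

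For a compact symmetric set $\mathcal K$ and a standard Gaussian vector $G$, write $\omega(\mathcal K)=\mathbb E\max_{v\in\mathcal K}\langle v,G\rangle$. We need the following standard facts.

**Lemma 2.**

(a) (John [33].) In suitable linear coordinates, $\|x\|_2\le\|x\|$ and $I=\sum_jc_ju_ju_j^\top$. The sum has at most $d^2$ terms, with $u_j\in\mathcal X$, $c_j>0$ and $\sum_jc_j=d$.

(b) (Sudakov [34].) $\mathcal K$ has a Euclidean $\zeta$-net of size at most $\exp(C\omega(\mathcal K)^2/\zeta^2)$.

(c) (Matrix deviation [34].) If $\Pi$ has $d$ rows and independent $N(0,1/d)$ entries, then $\mathbb E\max_{v\in\mathcal K}\big|\|\Pi v\|_2-\|v\|_2\big|\le C\omega(\mathcal K)/\sqrt d$.

(d) (Symmetrization and contraction [35].) If each $\varphi(\cdot,z)$ is 1-Lipschitz and vanishes at $0$, then for i.i.d. $z_i$,
$$\mathbb E\sup_{f\in F}\Big|\frac1n\sum_i\varphi(f(z_i),z_i)-\mathbb E\varphi(f(z),z)\Big|\le\frac4n\,\mathbb E\sup_{f\in F}\Big|\sum_i\sigma_if(z_i)\Big|.$$

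(e) (Log-Sobolev [36].) If $Q=N(0,I/b)$ and $f=dP/dQ$ is smooth and positive, then $\mathrm{KL}(P\|Q)\le\frac1{2b}\mathbb E_P\|\nabla\log f\|_2^2$.

(f) (Transportation [30].) For the same $Q$ and any $P$, there is a coupling of $x\sim P$ and $g\sim Q$ with $\mathbb E\|x-g\|_2^2\le\frac2b\mathrm{KL}(P\|Q)$.

## IV. Main Methods

### A. The $\epsilon$-DP case

We make one assumption on the data and one on the geometry.

**Assumption 1.** $\mathbb E\|x\|^\theta\le1$ for some $\theta\in(1,2]$.

**Assumption 2.** For some $\kappa\in[1,d]$, we have $R_m\le\sqrt{\kappa m}$ for all $m\le(nd)^2$.

Other moment bounds and radii of $\mathcal W$ are handled by rescaling. Assumption 2 holds whenever some $\Psi:\mathcal W\to[0,\kappa/2]$ is 1-strongly convex for $\|\cdot\|_*$ [27]. For example, $\kappa=1$ for the Euclidean ball, and $\kappa=O(\log d)$ for the $\ell_1$ and nuclear-norm balls.

Sections IV-A and IV-B work in the coordinates of Lemma 2(a). Proofs of the remaining lemmas are in the Appendix.

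**Lemma 3.** Every $w\in\mathcal W$ has $\|w\|_2\le\sqrt d$, so Assumption 2 always holds with $\kappa=d$. Under Assumption 2, $\omega(\mathcal W)\le3\sqrt{\kappa d}$.

We first reduce to bounded covariates by fitting a separate predictor at each scale of $\|x\|$. For $\Gamma\ge1$, a *$\Gamma$-learner* is an algorithm with a parameter $p\in[\Gamma/(n\epsilon),1]$ and the following properties. It is private on all datasets with $\|x_i\|\le1$, and its output satisfies $h(0)=0$. Whenever $\|x\|\le1$ and $\Pr(x\ne0)\le p$, its excess risk is at most
$$C\sqrt{p\Gamma/(n\epsilon)}.\tag{1}$$
For such distributions, conditioning on the nonzero $x_i$ and using Assumption 2 gives
$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_{i\le n}\sigma_i\langle w,x_i\rangle\Big|\le\sqrt{\kappa np}.\tag{2}$$

> **Algorithm 1: Reduction to bounded covariates**
>
> **Input:** $D$; a $\Gamma$-learner with privacy parameters $(\epsilon/2,\delta/2)$; $\gamma=2\Gamma/(n\epsilon)$.
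>
> 1. Let $S_0=\{\|x\|\le2\}$, and let $S_j=\{2^j<\|x\|\le2^{j+1}\}$ for $j\ge1$.
> 2. For each $j\ge0$ with $2^{-j\theta}\ge\gamma$, replace every record by $2^{-j-1}(x_i,y_i)\mathbf 1\{x_i\in S_j\}$. Run the learner on these records with $p=2^{-j\theta}$, obtaining $h_j$.
> 3. Return $h(x)=2^{j+1}h_j(2^{-j-1}x)$ on each of these $S_j$, and $h(x)=0$ elsewhere.

A net fine enough for prediction may have $e^{\Omega(d)}$ points. We instead take a very coarse Euclidean net, which is small by Lemma 3, and describe the remainder by $K$ signs.

> **Algorithm 2: Exponential mechanism on a sketched net**
>
> **Input:** $D,p,\epsilon$; $\Gamma=\sqrt{\kappa d}$; $K=\lceil\sqrt{p\Gamma n\epsilon}\rceil$; $\zeta=\Gamma/\sqrt K$.
>
> 1. Take a smallest Euclidean $\zeta$-net $\mathcal N$ of $\mathcal W$, and draw independent standard Gaussian vectors $G_1,\dots,G_K$.
> 2. Let $H$ consist of the predictors $x\mapsto\psi(\langle w_0+\frac{2\zeta}K\sum_lu_lG_l,x\rangle)$, for $w_0\in\mathcal N$ and $u\in\{\pm1\}^K$.
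> 3. Select $h\in H$ by the exponential mechanism with loss $\hat L(h,D)$.

**Theorem 1.** Algorithm 1, run with Algorithm 2, is $\epsilon$-DP. Under Assumptions 1 and 2, its excess risk is at most
$$C\log n\cdot\Big(\frac{\sqrt{\kappa d}}{n\epsilon}\Big)^{\frac{\theta-1}\theta}.$$

**Remark 1.** The output is generally not a member of $\mathcal W$. This is unavoidable: on the Euclidean ball, the packing argument of [2] shows that returning a member of $\mathcal W$ with small constant excess risk takes $\Omega(d/\epsilon)$ records. Like the algorithm of [3], Algorithm 2 is not computationally efficient.

**Proof of Theorem 1.** We first analyze Algorithm 1 for any $\Gamma$-learner. Changing one record changes the inputs of at most two runs, which gives privacy.

If $\gamma>1$, the output is zero and the excess risk is at most $\mathbb E\|x\|\le1$. Otherwise let $j_*$ be the last index used. Then $2^{j_*}\le\gamma^{-1/\theta}<2^{j_*+1}$ and $j_*\le\log_2n$. By Markov's inequality, $\Pr(x\in S_j)\le2^{-j\theta}$. Comparing with $w^*$ on each $S_j$ and using (1), the excess risk is at most
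$$C\sum_{j\le j_*}2^{j(1-\theta/2)}\sqrt\gamma+\mathbb E\big[\|x\|\mathbf 1\{\|x\|>\gamma^{-1/\theta}\}\big]\le C\log n\cdot\gamma^{\frac{\theta-1}\theta}.\tag{3}$$

It remains to show that Algorithm 2 is a $\sqrt{\kappa d}$-learner. The class $H$ is independent of the data and the loss has sensitivity at most $2/n$, so the algorithm is private. For approximation we use the following lemma.

**Lemma 4.** If $\|v\|_2\le\zeta$, there are random signs $u_l$, depending on $v$ and the $G_l$, such that for every $x$,
$$\mathbb E\Big|\frac{2\zeta}K\sum_lu_l\langle G_l,x\rangle-\langle v,x\rangle\Big|\le\frac{2\zeta\|x\|_2}{\sqrt K}.$$

Apply it to $v=w^*-w_0$, where $w_0$ is a nearest net point. Since $|\langle w^*,x\rangle|\le1$, clipping does not increase the error. Hence
$$\mathbb E\min_{h\in H}L_{\mathcal D}(h)\le L_{\mathcal D}(w^*)+2p\Gamma/K.$$

By Lemmas 2(b) and 3, $\log|H|\le CK$. So the exponential mechanism loses at most $CK/(n\epsilon)$.

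Finally, the expected maximum over $u$ of $|\langle\frac{2\zeta}K\sum_lu_lG_l,\sum_i\sigma_ix_i\rangle|$ is at most $2\zeta\,\mathbb E\|\sum_i\sigma_ix_i\|_2\le2\zeta\sqrt{np}$. Together with (2) and Lemma 2(d), this gives
$$\mathbb E\max_{h\in H}|\hat L(h,D)-L_{\mathcal D}(h)|\le4(\sqrt\kappa+2\zeta)\sqrt{p/n}.$$
Since $pn\epsilon\ge\Gamma$, we have $K\ge\Gamma$ and $\zeta\le\sqrt\Gamma$. Also $\kappa\le\Gamma$. Each of the three errors is therefore bounded by (1). ∎

### B. The $(\epsilon,\delta)$-DP case

The idea is easiest to see for constant $\kappa$, $\epsilon$ and accuracy. Suppose that we know a Euclidean ball of radius $r$ containing a good parameter. We will compute a good parameter with Euclidean sensitivity about $r/n$ and add Gaussian noise at that scale. The noisy vector predicts well if $r\lesssim n$. Otherwise we project it onto $\mathcal W$, which shrinks the radius as long as $r\gtrsim\omega(\mathcal W)/n$. The two regimes meet when $n^2\approx\omega(\mathcal W)\approx\sqrt d$.

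Euclidean regularization alone does not give this sensitivity. We add a second regularizer, obtained from Assumption 2.

**Lemma 5.** For $1\le m\le n^2$ there is an upper semicontinuous $U:\mathcal W\to[0,\sqrt{\kappa m}]$ such that, for all $w,w'\in\mathcal W$,
$$U\Big(\frac{w+w'}2\Big)-\frac{U(w)+U(w')}2\ge\frac{\|w-w'\|_*}2-\sqrt{\frac\kappa m}.$$

> **Algorithm 3: Perturb, project and repeat**
>
> **Input:** $D,p,\epsilon,\delta$; $J=1+\lceil\log_2(nd)\rceil$; $\Gamma=\kappa^{3/4}d^{1/4}\sqrt{J\log(1/\delta)}$; $\gamma=\Gamma/(n\epsilon)$; $\alpha=\sqrt{p\gamma}$.
>
> 1. Take $U$ from Lemma 5 with $m=\lceil\alpha^2n^2/\kappa\rceil$. Put $\Phi(w)=\hat L(w,D)-U(w)/n$ and $c_1=0$.
> 2. For $j=1,\dots,J$, put $\lambda_j=4^{j-J}p/\sqrt{\kappa d}$ and $\rho_j=2^{J-j+2}\gamma/\sqrt{\alpha p}$, and do the following.
>    - Let $w_j$ minimize $\Phi(w)+\lambda_j\|w-c_j\|_2^2$ over $\mathcal W$, breaking ties lexicographically.
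>    - Let $\tilde w_j=w_j+\rho_jG_j$, with a fresh standard Gaussian vector $G_j$.
>    - Let $c_{j+1}$ be the Euclidean projection of $\tilde w_j$ onto $\mathcal W$.
> 3. Return the unprojected vector $\tilde w_J$.

**Theorem 2.** For $\delta>0$, Algorithm 1, run with Algorithm 3, is $(\epsilon,\delta)$-DP. Under Assumptions 1 and 2, its excess risk is at most
$$C\log n\cdot\Big(\frac{\kappa^{3/4}d^{1/4}\sqrt{\log(nd)\log(1/\delta)}}{n\epsilon}\Big)^{\frac{\theta-1}\theta}.$$

**Remark 2.** If a strongly convex $\Psi$ as above is available, $U=\sqrt{m/\kappa}\,(\kappa/2-\Psi)$ satisfies Lemma 5. Given the coordinates of Lemma 2(a), the algorithm then consists of polylogarithmically many convex programs. For $N\times N$ matrices with a nuclear-norm constraint and covariates measured in operator norm, constant accuracy takes $\tilde O(\sqrt N/\epsilon)$ records, compared with $\tilde O(N/\epsilon)$ from [9].

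**Proof of Theorem 2.** By (3), it suffices to show that Algorithm 3 is a $\Gamma$-learner. Note that $\kappa/n\le\gamma\le\alpha\le1$. Hence $m\le n^2$ and $0\le U/n\le2\alpha$.

*Privacy.* Fix $j$ and $c_j$. Let $F,F'$ be the objectives for two neighboring datasets, with minimizers $w,w'$. By convexity of $\hat L$ and Lemma 5, the value of either objective at $(w+w')/2$ lies below the average of its values at $w$ and $w'$ by at least
$$g=\frac{\lambda_j}4\|w-w'\|_2^2+\frac{\|w-w'\|_*}{2n}-\frac1n\sqrt{\frac\kappa m}.$$
Minimality gives $F(w')-F(w)\ge2g$ and $F'(w)-F'(w')\ge2g$. The function $F-F'$ is $(2/n)$-Lipschitz for $\|\cdot\|_*$, so $4g\le\frac2n\|w-w'\|_*$. The dual-norm terms cancel, leaving
$$\lambda_j\|w-w'\|_2^2\le\frac4n\sqrt{\frac\kappa m}\le\frac{4\kappa}{\alpha n^2}.$$
Therefore
$$\frac{\|w-w'\|_2}{\rho_j}\le\frac{\kappa^{3/4}d^{1/4}}{2n\gamma}=\frac\epsilon{2\sqrt{J\log(1/\delta)}},$$
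and Lemma 1(b) applies.

*Utility.* Since $w_j\in\mathcal W$, the optimality condition for the projection gives
$$\|c_{j+1}-w_j\|_2^2\le\rho_j\langle G_j,c_{j+1}-w_j\rangle.$$
By Lemma 3, the right side has expectation at most $3\rho_j\sqrt{\kappa d}$. The definition of the $w_j$ gives
$$\Phi(w_1)\le\Phi(w^*)+\lambda_1d,\qquad\Phi(w_{j+1})\le\Phi(w_j)+\lambda_{j+1}\|w_j-c_{j+1}\|_2^2.$$
Here $\lambda_1d\le1/n\le\alpha$. Also $\gamma\sqrt{p/\alpha}\le\alpha$, because $\gamma\le\alpha$. Summing over $j$,
$$\mathbb E[\Phi(w_J)-\Phi(w^*)]\le\alpha+48\gamma\sqrt{p/\alpha}\sum_{j<J}2^{j-J}\le49\alpha.$$

Passing from $\Phi$ to $\hat L$ costs at most $2\alpha$. Passing to $L_{\mathcal D}$ costs at most $4\sqrt{\kappa p/n}\le4\alpha$, by (2) and Lemma 2(d). The final noise costs at most $\rho_J\mathbb E|\langle G_J,x\rangle|\le p\rho_J\le4\alpha$. The excess risk is thus $O(\alpha)$, which is (1). ∎

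### C. Lower bounds

We now show that one geometry makes both theorems tight.

**Theorem 3.** For every $d\ge C$ there are a norm on $\mathbb R^d$ and a set $\mathcal W$ as in Definition 2 with
$$R_m\le C\sqrt m\log^{7/2}(2m)\quad\text{for all }m\ge1,\tag{4}$$
such that the following hold for all $n$, $\epsilon$ and $\theta\in(1,2]$.

(a) Every $\epsilon$-DP algorithm has, on some distribution satisfying Assumption 1, excess risk at least
$$c\min\Big\{1,\frac{\sqrt d}{n\epsilon}\Big\}^{\frac{\theta-1}\theta}.$$

(b) If $\delta\le c\,n^{-3}\log^{-4}d$, every $(\epsilon,\delta)$-DP algorithm has, on some such distribution, excess risk at least
$$c\min\Big\{1,\frac{d^{1/4}}{n\epsilon\log d}\Big\}^{\frac{\theta-1}\theta}.$$

**Remark 3.** By (4), Assumption 2 holds with $\kappa=O(\log^7(nd))$. So Theorems 1 and 2 are optimal up to powers of $\log(nd)$ and $\log(1/\delta)$, among algorithms returning arbitrary predictors. We do not claim that the powers of $\kappa$ are optimal. Our $\mathcal W$ need not be the whole dual ball, and we leave open whether the exponent $1/4$ remains optimal under that further restriction.

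**Proof of Theorem 3.** The hidden parameter will be a real vector with about $\sqrt d$ coordinates. Prediction requires a constant amount of information per coordinate, while privacy limits the total information in the output. The first fact is contained in the following construction.

**Lemma 6.** Let $d\ge C$ and $k=\lceil\log_2d\rceil$. There exist

- an integer $b\ge c\sqrt d$, for which we write $B=40b$,
- a finite symmetric set $\mathcal Z$ spanning $\mathbb R^d$, and
- for each $s\in\{\pm1\}^B$, a vector $w_s\in\mathbb R^d$ and a distribution $P_s$ on $\mathcal Z$,

with the following properties.

(i) $|\langle w_s,a\rangle|\le20$ for all $s$ and all $a\in\mathcal Z$.

(ii) $\mathbb E_{a\sim P_s}\langle w_{s'},a\rangle\ge(\langle s,s'\rangle/B)^k-1/4$ for all $s,s'$.

(iii) For every distribution $\mu$ on $\{\pm1\}^B$ and every odd $g:\mathcal Z\to[-1,1]$,
$$\mathbb E_{s\sim\mu}\mathbb E_{a\sim P_s}g(a)\le\frac1{200}+\frac2b\mathrm{KL}(\mu\|\mathrm{unif}).$$

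(iv) The sets $\mathcal X=\mathrm{conv}\,\mathcal Z$ and $\mathcal W=\mathrm{conv}\{\pm w_s/20\}$ satisfy (4).

The second fact is the next lemma.

**Lemma 7.** Let $t,\xi_1,\dots,\xi_N$ be independent $N(0,I_B)$ vectors, and let $\nu>0$. Let $h$ be the output of an $(\epsilon,\delta)$-DP algorithm with finite range, run on the records $t+\nu\xi_i$. Then the mutual information satisfies
$$I(t;h)\le C\nu^{-2}\big(N^2\epsilon^2+N^{3/2}B\sqrt\delta\big).$$
If $\delta=0$, then also $I(t;h)\le N\epsilon$.

Use the geometry in (iv), which satisfies Definition 2 by (i). Put $\nu=1/(4k)$, fix $p\in(0,1]$, and draw $t\sim N(0,I_B)$. A record from $\mathcal D_t$ is $(0,0)$ with probability $1-p$. Otherwise we draw $\xi\sim N(0,I_B)$, set $s=\mathrm{sign}(t+\nu\xi)$, draw $a\sim P_s$ and a uniform sign $\sigma$, and output
$$(x,y)=p^{-1/\theta}(\sigma a,\sigma).$$
Assumption 1 holds.

*The comparator.* Let $s'=\mathrm{sign}(t)$. Each coordinate of $s$ differs from that of $s'$ with probability $\arctan(\nu)/\pi\le\nu/2$. Since $z^k\ge1-k(1-z)$ on $[-1,1]$, we get $\mathbb E(\langle s,s'\rangle/B)^k\ge3/4$. Using (i), (ii) and the identity $|z-\sigma|=1-\sigma z$ for $|z|\le1$,
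$$\mathbb E_tL_{\mathcal D_t}(w_{s'}/20)\le-p^{1-1/\theta}/40.\tag{5}$$

*The algorithm.* Restrict its predictor to $p^{-1/\theta}\mathcal Z$, rescale, clip, and round each value to an unbiased sign. This post-processing gives a function $h:\mathcal Z\to\{\pm1\}$ and does not increase the expected loss on nonzero records.

For a fresh record, $s$ is uniform and $I(s;h)\le I(t;h)$. Apply (iii) with $\mu$ the law of $s$ given $h$, and with $g(a)=(h(a)-h(-a))/2$. Averaging over $h$, the expected value of $L_{\mathcal D_t}$ at the algorithm's output is at least
$$-p^{1-1/\theta}\Big(\frac1{200}+\frac{2I(t;h)}b\Big).$$
By (5), the excess risk averaged over $t$ is at least $p^{1-1/\theta}/80$ whenever $I(t;h)\le b/400$.

*The choice of $p$.* The positions of the nonzero records are independent of $t$, so conditioning on them can only increase $I(t;h)$. Their number is $N\sim\mathrm{Bin}(n,p)$. Each such record is generated from its own vector $t+\nu\xi_i$, so Lemma 7 applies.

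For (a), take $p=\min\{1,b/(400n\epsilon)\}$.

For (b), take $p=\min\{1,c\sqrt b/(kn\epsilon)\}$. Then
$$I(t;h)\le Ck^2\big((np\epsilon)^2+np\epsilon+n^{3/2}b\sqrt\delta\big)\le b/400$$
when $c$ is small and $d$ is large. ∎

### D. The dimension-free case

Finally, let $x$ take values in a separable real Banach space $X$, and let $\mathcal W$ be the unit ball of $X^*$. Let $\mathcal E_n(X)$ be the minimax excess risk of $\epsilon$-DP algorithms over all distributions satisfying Assumption 1.

**Definition 4 (Modulus of curvature [37]).** For $t>0$, let $\Delta_X(t)$ be the supremum of the norm of $T:\ell_2^m(X)\to\ell_2^m(X)$. The supremum is over all $m$ and all real $m\times m$ matrices with $\|T\|_{\rm op}\le t$ and $\|(|T_{ij}|)\|_{\rm op}\le1$. The space $X$ is *uniformly curved* if $\Delta_X(t)\to0$ as $t\to0$.

**Theorem 4.** For every $t>0$ and every integer $K\ge1$,
$$\Delta_X(t)-e^{n\epsilon}t\ \le\ \mathcal E_n(X)\ \le\ \Delta_X(t)\Big(1+\frac2{t\sqrt K}\Big)+C\Big(\frac K{n\epsilon}\Big)^{\frac{\theta-1}\theta}.$$
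Consequently, for fixed $\epsilon$ and $\theta$,
$$\lim_{n\to\infty}\mathcal E_n(X)=\lim_{t\to0}\Delta_X(t).$$

**Remark 4.** For $L_q$ spaces and Schatten classes with $1<q<\infty$, interpolation bounds $\Delta_X(t)$ by a positive power of $t$ [37]. These spaces therefore have polynomial, dimension-free rates.

**Proof of Theorem 4.** *Lower bound.* Take an $\epsilon$-DP algorithm with worst-case excess risk $\alpha$. We use only data with $\|x\|,|y|\le1$, so we may clip its outputs to $[-1,1]$. Let $Q$ be its output law on one fixed dataset.

Fix $T$ as in Definition 4 and nonzero $f_1,\dots,f_m\in X$, and put $e_j=f_j/\|f_j\|$. For each nonzero row $i$ of $T$, choose $w_i\in\mathcal W$ with $\langle w_i,(Tf)_i\rangle=\|(Tf)_i\|$. Consider the data distribution that picks $x=e_j$ with probability proportional to $|T_{ij}|\|f_j\|$ and sets $y=\langle w_i,x\rangle$.

By group privacy, the output law on this distribution is at most $e^{n\epsilon}Q$. Its accuracy therefore gives
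$$\|(Tf)_i\|\le\alpha\sum_j|T_{ij}|\|f_j\|+e^{n\epsilon}\,\mathbb E_{h\sim Q}\Big|\sum_jT_{ij}\|f_j\|h(e_j)\Big|.$$
Taking $\ell_2$ norms over $i$ yields $\Delta_X(t)\le\alpha+e^{n\epsilon}t$.

*Upper bound.* Write $\Delta=\Delta_X(t)$. We may assume $K\le n\epsilon$, since otherwise the zero predictor suffices. Fix a countable dense subset $E$ of the unit sphere of $X$.

**Lemma 8.** There are vectors $a_w$ ($w\in\mathcal W$) and $b_e$ ($e\in E$) in the unit ball of a Hilbert space such that $|\langle w,e\rangle-\frac\Delta t\langle a_w,b_e\rangle|\le\Delta$.

For $x\ne0$, let $e(x)$ be the first element of $E$ within distance $1/n$ of $x/\|x\|$. Let $G_1,\dots,G_K$ be independent standard Gaussian (isonormal) processes on the Hilbert space. With $r=(n\epsilon/K)^{1/\theta}$, define
$$h_u(x)=\|x\|\,\mathbf 1\{0<\|x\|\le r\}\ \psi\Big(\frac{2\Delta}{tK}\sum_lu_lG_l(b_{e(x)})\Big),\qquad u\in\{\pm1\}^K.$$
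By Lemmas 4 and 8, the best $h_u$ has expected excess risk at most
$$\Delta+\frac{2\Delta}{t\sqrt K}+\frac1n+r^{1-\theta}.$$

We select $u$ by the exponential mechanism. Each summand of $\hat L(h_u,D)$ is bounded by $r$ and has second moment at most $r^{2-\theta}$. By Lemma 1(a) and Bernstein's inequality, the selection costs at most
$$C\Big(\frac{rK}{n\epsilon}+\sqrt{\frac{r^{2-\theta}K}n}\Big)\le Cr^{1-\theta}.$$
This proves the upper bound.

For the limit, let $t\to0$ with $n$ fixed in the lower bound. In the upper bound, let $n\to\infty$, then $K\to\infty$, then $t\to0$. ∎

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[2] R. Bassily, A. Smith, A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

[3] D. Wang, J. Xu, "Differentially private $\ell_1$-norm linear regression with heavy-tailed data," arXiv, January 2022.

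[4] A. Lowy, "Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails," arXiv:2604.06492.

[5] H. Asi, D. Liu, K. Tian, "Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions," NeurIPS, 2024.

[6] D. Wang, H. Xiao, S. Devadas, J. Xu, "On differentially private stochastic convex optimization with heavy-tailed data," ICML, 2020.

[7] G. Kamath, X. Liu, H. Zhang, "Improved rates for differentially private stochastic convex optimization with heavy-tailed data," ICML, 2022.

[8] R. Bassily, C. Guzmán, A. Nandi, "Non-Euclidean differentially private stochastic convex optimization," COLT, 2021.

[9] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian, "Private convex optimization in general norms," SODA, 2023.

[10] K. Talwar, A. Thakurta, L. Zhang, "Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry," arXiv, 2014.

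[11] P. Jain, A. Thakurta, "(Near) dimension independent risk bounds for differentially private learning," ICML, 2014.

[12] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah, "Differentially private generalized linear models revisited," NeurIPS, 2022.

[13] R. Bassily, M. Mohri, A. T. Suresh, "Differentially private learning with margin guarantees," NeurIPS, 2022.

[14] F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi, "Beyond covariance matrix: The statistical complexity of private linear regression," arXiv:2502.13115.

[15] N. Alon, M. Bun, R. Livni, M. Malliaris, S. Moran, "Private and online learnability are equivalent," J. ACM, 2022.

[16] Y. H. Jung, B. Kim, A. Tewari, "On the equivalence between online and private learnability beyond binary classification," NeurIPS, 2020.

[17] N. Golowich, "Differentially private nonparametric regression under a growth condition," COLT, 2021.

[18] "Separating online and private learnability using random graphs," arXiv:2612.36889.

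[19] A. Beimel, K. Nissim, U. Stemmer, "Characterizing the sample complexity of pure private learners," JMLR, 2019.

[20] I. Kremer, N. Nisan, D. Ron, "On randomized one-round communication complexity," Comput. Complexity, 1999.

[21] V. Feldman, D. Xiao, "Sample complexity bounds on differentially private learning via communication complexity," SIAM J. Comput., 2015.

[22] R. Raz, "Exponential separation of quantum and classical communication complexity," STOC, 1999.

[23] N. Linial, A. Shraibman, "Lower bounds in communication complexity based on factorization norms," Random Struct. Algorithms, 2009.

[24] V. Feldman, T. Koren, K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," STOC, 2020.

[25] A. Nikolov, K. Talwar, L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," STOC, 2013.

[26] G. Pisier, "Martingales with values in uniformly convex spaces," Israel J. Math., 1975.

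[27] N. Srebro, K. Sridharan, A. Tewari, "On the universality of online mirror descent," NeurIPS, 2011.

[28] T. T. Cai, Y. Wang, L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv, 2023.

[29] A. Rakhlin, K. Sridharan, A. Tewari, "Online learning via sequential complexities," JMLR, 2015.

[30] M. Talagrand, "Transportation cost for Gaussian and other product measures," GAFA, 1996.

[31] C. Dwork, A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[32] M. Bun, T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[33] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[34] R. Vershynin, *High-Dimensional Probability*, 2018.

[35] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, 1991.

[36] L. Gross, "Logarithmic Sobolev inequalities," Amer. J. Math., 1975.

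[37] G. Pisier, *Complex Interpolation between Hilbert, Banach and Operator Spaces*, Mem. AMS, 2010; arXiv:0802.0476.

## Appendix

**Proof of Lemma 3.** By Lemma 2(a), $\|w\|_2^2=\sum_jc_j\langle w,u_j\rangle^2\le d$. Since $\|x\|_2\le1$ on $\mathcal X$, this gives $R_m\le\sqrt{dm}$.

Split the $j$-th term of John's decomposition into $\lceil dc_j\rceil$ equal parts. A standard Gaussian vector can then be written as $\sum_{i\le m}g_iv_i$, with $m\le2d^2$, $\|v_i\|\le d^{-1/2}$ and independent $g_i\sim N(0,1)$.

Write $g_i=\sigma_i\int_0^\infty\mathbf 1\{|g_i|>z\}\,dz$, and apply Assumption 2 conditionally on the $|g_i|$. By Jensen's inequality,
$$\omega(\mathcal W)\le d^{-1/2}\int_0^\infty\sqrt{\kappa m\Pr(|g_1|>z)}\,dz\le\sqrt{2\kappa d}\int_0^\infty e^{-z^2/4}\,dz\le3\sqrt{\kappa d}.\qquad∎$$

**Proof of Lemma 4.** Independently for each $l$, set $u_l=\mathrm{sign}\langle G_l,v\rangle$ with probability $\sqrt{\pi/2}\,\|v\|_2/(2\zeta)$, and let $u_l$ be uniform otherwise. The variables $2\zeta u_l\langle G_l,x\rangle$ are independent, with mean $\langle v,x\rangle$ and second moment $4\zeta^2\|x\|_2^2$. The claim follows from Cauchy–Schwarz. The same proof applies to isonormal processes. ∎

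**Proof of Lemma 5.** Let $V_j(w)$ be the maximum of $\mathbb E\sum_{i\le j}\|v_i\|_*$ over $\mathcal W$-valued martingales $w_i=w_{i-1}+\sigma_iv_i$ with $w_0=w$ and predictable $v_i$. By compactness, $V_j$ is upper semicontinuous.

Choose predictable $x_i\in\mathcal X$ with $\langle v_i,x_i\rangle=\|v_i\|_*$. The martingale property gives
$$\mathbb E\sum_{i\le j}\|v_i\|_*=\mathbb E\Big\langle w_j,\sum_{i\le j}\sigma_ix_i\Big\rangle\le R_j.$$
Hence $0\le V_j\le\sqrt{\kappa m}$ for $j\le m$.

A martingale started at $(w+w')/2$ may take its first step to $w$ or $w'$. Therefore
$$V_{j+1}\Big(\frac{w+w'}2\Big)\ge\frac{V_j(w)+V_j(w')}2+\frac{\|w-w'\|_*}2.$$
Put $U=\frac1m\sum_{j=0}^{m-1}V_j$, and average this inequality over $0\le j<m$. Since $V_0=0$, the left side averages to $U+V_m/m$ evaluated at the midpoint, and $V_m/m\le\sqrt{\kappa/m}$. ∎

**Proof of Lemma 6.** Put $b=\lfloor c_0\sqrt d\rfloor$, where $c_0$ is a small absolute constant fixed in Step 3. The constants $C$ below do not depend on $c_0$, and $o(1)$ refers to $d\to\infty$.

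*Step 1: The vectors $w_s$.* Let $\phi_s=(s/\sqrt B)^{\otimes k}$, so that $\langle\phi_s,\phi_{s'}\rangle=(\langle s,s'\rangle/B)^k$. The set $\mathcal K=\mathrm{conv}\{\pm\phi_s\}$ has $\omega(\mathcal K)\le2\sqrt B$. By Lemma 2(c), we can fix a linear map $\Pi$ into $\mathbb R^d$ with
$$\big|\|\Pi v\|_2-\|v\|_2\big|\le C\sqrt{b/d}\qquad\text{for all }v\in\mathcal K.\tag{6}$$
Put $w_s=\Pi\phi_s$. Applying (6) to $(\phi_s\pm\phi_{s'})/2$ gives, uniformly in $s$ and $s'$,
$$\langle w_s,w_{s'}\rangle=(\langle s,s'\rangle/B)^k+o(1).\tag{7}$$
In particular, $\|w_s\|_2^2\le2$.

*Step 2: Spread-out Gaussian mixtures are close to pure noise.* Let $Q=N(0,I/b)$. The density of $N(w_s,I/b)$ with respect to $Q$ is
$$f_s(a)=\exp\big(b\langle w_s,a\rangle-b\|w_s\|_2^2/2\big),$$
and $\mathbb E_Qf_s^2\le e^{2b}$. Put $f_\mu=\mathbb E_{s\sim\mu}f_s$. We claim that
$$\mu\le e^b\cdot\mathrm{unif}\quad\Longrightarrow\quad\mathbb E_Q|f_\mu-1|\le Cc_0+o(1).\tag{8}$$

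Let $\mu_a(s)=\mu(s)f_s(a)/f_\mu(a)$ be the posterior, so that $\nabla\log f_\mu(a)=b\,\mathbb E_{\mu_a}w_s$. Call a set $\{s:|\langle s,s'\rangle|>B/2\}$, with $s'\in\{\pm1\}^B$, a *cap*. By Hoeffding's inequality, every cap has $\mu$-measure at most $2e^{b-B/8}=2e^{-4b}$.

Let $S_a$ be a cap of largest $\mu_a$-measure. By (6) and $2^{-k}\le1/d$,
$$\|\mathbb E_{\mu_a}w_s\|_2^2\le\frac{Cb}d+2\,\mathbb E_{s,s'\sim\mu_a}\Big(\frac{\langle s,s'\rangle}B\Big)^k\le\frac{Cb}d+\frac2d+2\mu_a(S_a).$$
By Cauchy–Schwarz,
$$\mathbb E_{a\sim f_\mu Q}\,\mu_a(S_a)=\mathbb E_{a\sim Q,\,s\sim\mu}\big[f_s(a)\mathbf 1\{s\in S_a\}\big]\le\big(e^{2b}\cdot2e^{-4b}\big)^{1/2}.$$
Lemma 2(e) now gives $\mathrm{KL}(f_\mu Q\|Q)\le Cb^2/d+o(1)$. Pinsker's inequality yields (8).

*Step 3: The set $\mathcal Z$, and properties (i)–(iii).* Draw $M=4^B$ independent points $a_1,\dots,a_M\sim Q$, and let $\mathcal Z=\{\pm a_j\}$. This set spans $\mathbb R^d$ almost surely. Define $P_s(a)\propto f_s(a)$ on $\mathcal Z$, and write $\hat{\mathbb E}$ for the uniform average over $\mathcal Z$.

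Each $\langle w_s,a_j\rangle$ is a centered Gaussian with variance at most $2/b$. So (i) fails with probability at most $2\cdot8^Be^{-100b}=o(1)$.

We have $\mathbb E_Qf_s=1$, $\mathbb E_Q[f_s(a)a]=w_s$ and $\mathbb E_Q[f_s(a)^2\|a\|_2^2]\le Cde^{2b}$. By Chebyshev's inequality and a union bound over $s$, with probability $1-o(1)$,
$$\hat{\mathbb E}f_s=1+o(1),\qquad\big\|\hat{\mathbb E}[f_s(a)a]-w_s\big\|_2=o(1)\qquad\text{for all }s.$$
Together with (7), this proves (ii).

Next apply Lemma 2(d) separately to the points $a_j$ and the points $-a_j$. The resulting supremum over $\mu$ is attained at a point mass, so
$$\mathbb E\sup_\mu\Big|\hat{\mathbb E}|f_\mu-1|-\mathbb E_Q|f_\mu-1|\Big|\le4\sqrt{2^Be^{2b}/M}=o(1).$$
An odd function $g$ has $\hat{\mathbb E}g=0$. Hence, with probability $1-o(1)$, simultaneously for all $\mu$ and all odd $g:\mathcal Z\to[-1,1]$,
$$\mathbb E_{s\sim\mu}\mathbb E_{P_s}g\le\mathbb E_Q|f_\mu-1|+o(1).\tag{9}$$

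Let $r$ be the density of an arbitrary $\mu$ with respect to the uniform law. Since $r\log r\ge-1$, we have $\mu(r>e^b)\le(\mathrm{KL}(\mu\|\mathrm{unif})+1)/b$. Moving at most this much mass produces a distribution to which (8) applies. So the right side of (9) is at most
$$Cc_0+o(1)+\frac2b\mathrm{KL}(\mu\|\mathrm{unif}).$$
We fix $c_0$ so that $Cc_0\le1/400$, which gives (iii).

*Step 4: Strategies without repetition.* For $q\le M$, let
$$A_q=\max\ \mathbb E_\sigma\max_s\Big|\Big\langle w_s,\sum_{i\le q}\sigma_ia_{j_i}\Big\rangle\Big|.$$
The outer maximum is over predictable indices $j_1,\dots,j_q$ that are distinct along every sign sequence. Thus $A_q$ is a function of $a_1,\dots,a_M$. We claim that $\mathbb EA_q\le C\sqrt q$.

Run an optimal strategy and put $z_i=a_{j_i}$. By a union bound over sequences of distinct indices, the law of $(z_1,\sigma_1,\dots,z_q,\sigma_q)$ is at most $M^q$ times the law of independent $Q$-samples and signs. The chain rule gives
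$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_i\mid z_{<i},\sigma_{<i})\,\big\|\,Q\big)\le q\log M.$$

Apply Lemma 2(f) at each step, generating $g_i$ from $(z_{\le i},\sigma_{<i})$ and fresh randomness. Then $g_i\sim Q$ is independent of $(z_{<i},\sigma_{<i},g_{<i})$, and $\sigma_i$ is independent of $(z_{\le i},\sigma_{<i},g_{\le i})$. Consequently $\sum_i\sigma_ig_i\sim N(0,qI/b)$, and
$$\mathbb E\Big\|\sum_i\sigma_i(z_i-g_i)\Big\|_2^2=\sum_i\mathbb E\|z_i-g_i\|_2^2\le\frac{2q\log M}b\le Cq.$$
The Gaussian sum contributes at most $C\sqrt{qB/b}$ to $\mathbb EA_q$, and the remainder contributes at most $C\sqrt q$. This proves the claim.

Apply Markov's inequality to $\sum_l(l+1)^{-2}2^{-l/2}A_{2^l}$. With probability at least $1/2$,
$$A_q\le C\sqrt q\log^2(2q)\qquad\text{for all powers of two }q\le M.\tag{10}$$
We fix points $a_j$ for which (i)–(iii) and (10) all hold.

*Step 5: Property (iv).* Let $F$ consist of the functions $\pm\langle w_s,\cdot\rangle/20$ on $\{a_1,\dots,a_M\}$. For $\eta\in\{1,\frac12,\frac14,\dots\}$, round their values to the nearest multiple of $\eta$.

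Define the rank of a subclass of $F$ recursively. The empty class has rank $-1$, and every nonempty class has rank at least $0$. A class has rank at least $q+1$ if, for some $a_j$ and two rounded values at least $2\eta$ apart, both subclasses taking these values at $a_j$ have rank at least $q$.

Suppose that $F$ has rank at least $q$. Unrolling the definition gives predictable indices $j_i$ and predictable midpoints $c_i$ such that every sign sequence admits an $f\in F$ with $\sigma_i(f(a_{j_i})-c_i)\ge\eta/2$ for all $i\le q$. No index repeats, because the rounded value at a point is fixed once that point has been used. Since $\mathbb E\sigma_ic_i=0$, we get $\eta q/2\le A_q$. By (10), the rank of $F$ is at most
$$q_\eta=C\eta^{-2}\log^4(2/\eta).$$

Now fix any predictable sequence of $m$ indices, with repetitions allowed. We track a given $f\in F$ by maintaining a subclass that contains it, initially $F$. At each point we predict a rounded value whose subclass has largest rank. If the rounded value of $f$ is at least $2\eta$ away from this prediction, we correct the prediction and restrict the subclass to the true rounded value.

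Each correction lowers the rank. Otherwise two subclasses with separated values would both have the rank of the current class, contrary to the definition. The corrected predictions are within $3\eta/2$ of $f$, and they form a predictable process once the list of correction times and values is fixed. (We predict $0$ if a list makes the subclass empty.) So there are at most $(Cm/\eta)^{q_\eta}$ predictable processes such that, on every sign sequence, every $f\in F$ is within $3\eta/2$ of one of them.

We chain over $\eta=1,\frac12,\dots,2^{-\lceil\log_2m\rceil}$. Differences of processes at consecutive scales may be clipped to $[-5\eta,5\eta]$ without changing those that track $f$. Azuma's inequality and a union bound at each scale give
$$\mathbb E\max_{f\in F}\sum_{i\le m}\sigma_if(a_{j_i})\le C+C\sum_\eta\eta\sqrt{mq_\eta\log(2m)}\le C\sqrt m\log^{7/2}(2m).$$
The same argument applies when the points $a_{j_i}$ carry predictable signs. By convexity, the supremum defining $R_m$ is attained with all $x_i\in\mathcal Z$. This proves (iv). ∎

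**Proof of Lemma 7.** If $\delta=0$, the output law on any dataset is at most $e^{N\epsilon}$ times the output law on a fixed dataset. This gives $I(t;h)\le N\epsilon$.

In general, put $v_t(h)=\mathbb E[\sum_i\xi_i\mid t,h]$. Differentiating the Gaussian density gives $\nabla_t\log\Pr(h\mid t)=v_t(h)/\nu$. Applying Lemma 2(e) to the posterior of $t$ given $h$,
$$I(t;h)\le\frac1{2\nu^2}\mathbb E\|v_t(h)\|_2^2.\tag{11}$$

Fix $t$, and let $A=\mathbb E\|v_t(h)\|_2^2=\sum_i\mathbb E\langle v_t(h),\xi_i\rangle$. For a given $i$, let $h'$ be the output when the $i$-th record is replaced by an independent copy. Put $Y=\langle v_t(h),\xi_i\rangle$ and $Y'=\langle v_t(h'),\xi_i\rangle$.

Since $h'$ has the law of $h$ and is independent of $\xi_i$, we have $\mathbb EY'_+=\mathbb EY'_-\le\sqrt A/2$. By Cauchy–Schwarz, Jensen's inequality and Gaussian fourth moments, both $Y$ and $Y'$ have $L_2$ norm at most $\beta=\sqrt{3N}\,B$.

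The laws of $Y$ and $Y'$ satisfy the $(\epsilon,\delta)$ inequality in both directions. Integrating it over tails, and using $\int_0^\infty\min\{\delta,\beta^2/z^2\}\,dz=2\beta\sqrt\delta$, we obtain
$$\mathbb EY_+\le e^\epsilon\,\mathbb EY'_++2\beta\sqrt\delta,\qquad\mathbb EY'_-\le e^\epsilon\,\mathbb EY_-+2\beta\sqrt\delta.$$
Hence $\mathbb EY\le2\epsilon\sqrt A+4\beta\sqrt\delta$.

Summing over $i$ gives $A\le2N\epsilon\sqrt A+4N\beta\sqrt\delta$, and so $A\le4N^2\epsilon^2+8N\beta\sqrt\delta$. Substituting this in (11) proves the lemma. ∎

**Proof of Lemma 8.** First take finitely many $w_i\in\mathcal W$ and $e_j\in E$, equally many of each. Let $\mathcal G$ be the compact convex set of matrices $(\langle a_i,b_j\rangle)$, where all the vectors lie in a Hilbert unit ball. By the separation theorem, it suffices to show the following for every matrix $M$ with $\sum_{i,j}|M_{ij}|=1$:
$$\sum_{i,j}M_{ij}\langle w_i,e_j\rangle\le\Delta\Big(1+\frac gt\Big),\qquad\text{where }g=\max_{A\in\mathcal G}\sum_{i,j}M_{ij}A_{ij}.$$

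By the classical factorization for this norm [37, Proposition 1.2], $M_{ij}=g\lambda_iS_{ij}\mu_j$ for some vectors with $\|\lambda\|_2,\|\mu\|_2\le1$ and some matrix with $\|S\|_{\rm op}\le1$. With the convention $0/0=0$, put
$$p_i=\sum_j|M_{ij}|+\frac gt\lambda_i^2,\qquad q_j=\sum_i|M_{ij}|+\frac gt\mu_j^2,\qquad T_{ij}=\frac{M_{ij}}{\sqrt{p_iq_j}}.$$
The first summands in $p_i$ and $q_j$ give $\|(|T_{ij}|)\|_{\rm op}\le1$, by Cauchy–Schwarz. The second summands give $\|T\|_{\rm op}\le t$. Both $\sum_ip_i$ and $\sum_jq_j$ are at most $1+g/t$. By Definition 4,
$$\sum_{i,j}M_{ij}\langle w_i,e_j\rangle=\sum_i\Big\langle\sqrt{p_i}\,w_i,\sum_jT_{ij}\sqrt{q_j}\,e_j\Big\rangle\le\Delta\Big(1+\frac gt\Big).$$

Finally, the required conditions are closed constraints on a positive semidefinite kernel on the disjoint union of $\mathcal W$ and $E$, with entries in $[-1,1]$. Every finite collection of these constraints is satisfiable, so by compactness all of them are. ∎
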